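# A short proof for the minmax regret 1-center problem on a network with discrete scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minmax regret 1-center problem on a network with $n$ nodes and $m$ edges, where the nonnegative node weights are described by $q$ scenarios and the distance matrix is given. Aloulou, Kalaï and Vanderpooten solved it in $O(mnq(\log n+q))$ time by combining two earlier algorithms. We give a short, self-contained proof of their theorem, with the sharper bound $O(mnq\log(nq))$. It uses one monotonicity observation and the merging of sorted lists. A small example illustrates the method.

**Key words:** Robustness, Minmax regret, 1-center location problem, Upper envelope.

## 1 Introduction

An emergency facility is usually judged by the service it gives to its worst-served customer. On a network, this leads to the *absolute 1-center* problem, which asks for a point whose largest weighted distance to a node is as small as possible. The problem goes back to Hakimi [6]. Kariv and Hakimi [9] solved it in $O(mn\log n)$ time for $n$ nodes and $m$ edges, given the distance matrix.

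When the weights are uncertain, one may instead minimize the *maximal regret*, that is, the largest loss relative to the location that would have been best in hindsight [10]. For weights given by intervals, Averbakh and Berman [4] obtained an $O(mn^2\log n)$ algorithm, later improved by Yu, Lin and Wang [13].

The case of $q$ discrete scenarios was studied by Aloulou, Kalaï and Vanderpooten [1]. Their main theorem gives the bound $O(mnq(\log n+q))$. The proof runs the algorithm of [9] for each scenario and cuts every edge into $O(nq)$ basic intervals. On each interval it reconstructs $q$ linear functions and applies an elimination procedure of Kouvelis and Yu [10].

General tools from computational geometry can also treat an edge in near-linear time. These include Hershberger's algorithm for the upper envelope of segments [7] and the theory of Davenport–Schinzel sequences [11]. They also include dynamic convex hulls, which Hu, Kanani and Zhang [8] and Xu and Zhang [12] apply to related center problems for uncertain points.

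In this paper, we prove the main theorem of [1] without using any of these results. On an edge, the maximal regret is a maximum of $nq$ tent-shaped functions. A steepest tent adds at most three breakpoints to the maximum of the others, so ordinary merging computes the whole maximum quickly. The same procedure gives the optimal cost of each scenario. It needs no basic intervals, elimination procedure, search tree or general position assumption. For nonnegative weights and a given distance matrix, it runs in $O(mnq\log(nq))$ time.

The ingredients are classical. The bound of three breakpoints per node is due to Kariv and Hakimi [9] for a single scenario, and, to our recollection, so is the idea of considering the nodes in order of weight. Computing envelopes by recursive merging is a standard technique [2, 11], and envelopes of V-shaped functions appear in Aurenhammer's work on weighted Voronoi diagrams on a line [3]. The improved running time can also be obtained from [7]. Our contribution is the short proof. Its point is that the breakpoint count does not depend on the heights of the tents, so it applies to all scenarios at once and to every subfamily met while merging.

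Section 2 states the problem. Section 3 contains the algorithm and the complete proof. Section 4 works through an example, and Section 5 concludes.

## 2 Notations and problem formulation

Let $G=(V,E)$ be a connected undirected graph with nodes $v_1,\dots,v_n$, where $n\ge2$, and $m$ edges. Each edge $e$ has a length $d_e>0$. A *point* of $G$ is any point of an edge, endpoints included, and $d(x,y)$ is the shortest-path distance between two points. As in [1], the distances between nodes are part of the input. Each arithmetic operation or comparison takes unit time.

Let $S$ be a set of $q$ scenarios, and let $w_i^s\ge0$ be the weight of $v_i$ in scenario $s$. The cost of a point $x$ in scenario $s$ and the optimal cost in that scenario are

$$D^s(x)=\max_{1\le i\le n}w_i^s\,d(x,v_i),\qquad r^s=\min_{x\in G}D^s(x).\tag{1}$$

The *maximal regret* of $x$ is

$$R(x)=\max_{s\in S}\big(D^s(x)-r^s\big)=\max_{s\in S,\ 1\le i\le n}\big(w_i^s\,d(x,v_i)-r^s\big).\tag{2}$$

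The *minmax regret 1-center* problem is to find a point of $G$ that minimizes $R$. Such a point is called a *robust center*. A point that minimizes $R$ on a given edge is a *local robust center* of that edge.

## 3 Solution method

### 3.1 Principle

A *tent* on $[0,\ell]$ is a function

$$f(t)=h-w\,|t-p|,\qquad h\in\mathbb R,\quad w\ge0,\quad p\in[0,\ell].$$

We call $w$ its *steepness*.

Consider an edge $e=(u,v)$, and let $x$ be the point at distance $t$ from $u$ along $e$. Put $a_i=d(u,v_i)$ and $b_i=d(v,v_i)$. A shortest path from $x$ to $v_i$ passes through $u$ or $v$, so

$$d(x,v_i)=\min\{a_i+t,\ b_i+d_e-t\}=\frac{d_e+a_i+b_i}{2}-\left|\,t-\frac{d_e+b_i-a_i}{2}\right|.\tag{3}$$

Since $|a_i-b_i|\le d_e$, this is a tent on $[0,d_e]$. A tent remains a tent when it is multiplied by a nonnegative number or shifted by a constant. Hence, on each edge, $D^s$ is a maximum of $n$ tents and $R$ is a maximum of $nq$ tents. It is therefore enough to know how to minimize a maximum of tents.

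### 3.2 The local robust center

A *breakpoint* of a continuous piecewise linear function $g$ on $[0,\ell]$ is an interior point where its slope changes. The *list* of $g$ consists of the pairs $(t,g(t))$, in increasing order of $t$, where $t$ is $0$, $\ell$ or a breakpoint. The minimum of $g$ is attained at an entry of its list.

**Lemma 1** *The maximum of $N\ge1$ tents on $[0,\ell]$ has at most $3N$ breakpoints.*

**Proof:** We use induction on $N$. A single tent has at most one breakpoint. For $N\ge2$, let $f(t)=h-w|t-p|$ be a steepest tent and let $g$ be the maximum of the others.

Every slope of $g$ lies in $[-w,w]$, so $f-g$ is nondecreasing on $[0,p]$ and nonincreasing on $[p,\ell]$. Thus $I=\{t: f(t)\ge g(t)\}$ is a closed interval, possibly empty. The function $\max\{f,g\}$ equals $f$ on $I$ and $g$ outside $I$. Each of its breakpoints is therefore $p$, an endpoint of $I$, or a breakpoint of $g$. This gives at most $3+3(N-1)$ breakpoints. □

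**Lemma 2** *The list of the maximum of $N\ge1$ tents on $[0,\ell]$, and hence a minimizer and the minimum value, can be computed in $O(N\log(2N))$ time.*

**Proof:** The case $N=1$ is immediate. Otherwise, split the tents arbitrarily into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and recursively compute the lists of their maxima $g_1$ and $g_2$. By Lemma 1, these lists have at most $3N+4$ entries in total.

Merge the two lists from left to right, evaluating both functions at each abscissa by interpolation on their current pieces. Between consecutive distinct abscissas $a<b$, both functions are linear. Their maximum is then linear too, unless $g_1-g_2$ has strictly opposite signs at $a$ and $b$. In that case we insert the unique crossing point. Record $\max\{g_1,g_2\}$ at every abscissa, and delete the interior entries where the slope does not change.

This produces the required list in $O(N)$ time. The recursion has $\lceil\log_2N\rceil$ levels of merging, each of total cost $O(N)$. □

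### 3.3 Algorithm

Both of the first two phases below use the procedure of Lemma 2.

**Algorithm**

1. **Optimal costs.** For each $s\in S$ and each $e\in E$, minimize on $e$ the maximum of the $n$ tents $w_i^s\,d(\cdot,v_i)$. For each $s$, let $r^s$ be the smallest of the $m$ values found.
2. **Local robust centers.** For each $e\in E$, find a point $x_e$ minimizing on $e$ the maximum of the $nq$ tents $w_i^s\,d(\cdot,v_i)-r^s$, and record the minimum value.
3. **Robust center.** Return a point $x_e$ whose recorded value is smallest.

**Theorem 1** *On a network with $n$ nodes, $m$ edges, a given distance matrix and $q$ scenarios of nonnegative node weights, a minmax regret 1-center can be found in $O(mnq\log(nq))$ time. In particular, it can be found in $O(mnq(\log n+q))$ time.*

**Proof:** Every point of $G$ lies on an edge. By (1), phase 1 therefore computes the optimal costs. By (2), phase 2 computes a local robust center of each edge, and phase 3 returns a robust center.

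By (3), each tent is obtained in constant time. Phase 1 applies Lemma 2 $mq$ times with $N=n$, phase 2 applies it $m$ times with $N=nq$, and phase 3 takes $O(m)$ time. The total is $O(mnq\log(nq))$. The last statement follows from $\log(nq)=\log n+\log q\le\log n+q$. □

The lemmas allow arbitrary tents, so the proof also covers edge lengths $d_e^s>0$ that depend on the scenario. In this setting, we specify a point by an edge $e$ and the fraction $\theta\in[0,1]$ of that edge at which it lies. The cost $D^s$ is measured with the lengths of scenario $s$.

**Theorem 2** *Suppose that each scenario specifies nonnegative node weights and positive edge lengths, and that the $q$ distance matrices are given. With points specified by fractions of edges, a minmax regret 1-center can be found in $O(mnq\log(nq))$ time.*

**Proof:** Apply (3) in scenario $s$ with $t=\theta d_e^s$. The weighted distance to $v_i$ becomes a tent in $\theta\in[0,1]$, of steepness $w_i^s d_e^s$. The algorithm and its analysis are unchanged. □

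## 4 An illustrative example

Take a triangle in which $(v_1,v_2)$ has length 6 and the other two edges have length 4. The weights of $(v_1,v_2,v_3)$ are $(2,1,1)$ in scenario 1 and $(1,3,2)$ in scenario 2.

Phase 1 gives $r^1=5$, attained on $(v_1,v_2)$ at distance 1 from $v_1$. It gives $r^2=6$, attained at the midpoint of $(v_2,v_3)$.

In phase 2, consider the edge $(v_2,v_3)$, with $t$ measured from $v_2$. Table 1 shows its six tents.

| | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| scenario 1 | $9-2\lvert t-1\rvert$ | $t-5$ | $-1-t$ |
| scenario 2 | $1-\lvert t-1\rvert$ | $3t-6$ | $2-2t$ |

Table 1: The tents on edge $(v_2,v_3)$

The maximum of the first row has the list $(0,7),(1,9),(4,3)$. That of the second row has the list $(0,2),(\frac23,\frac23),(1,1),(2,0),(4,6)$. Merging them inserts one crossing, at $t=\frac{17}{5}$, and deletes the abscissas $\frac23$ and $2$. Table 2 gives the result for all three edges, with $t$ measured from the first endpoint.

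| edge | list of $R$ | minimum |
|---|---|---|
| $(v_1,v_2)$ | $(0,12),(2,6),(3,8),(\frac{19}{4},\frac92),(6,7)$ | $\frac92$ |
| $(v_1,v_3)$ | $(0,12),(1,15),(4,6)$ | $6$ |
| $(v_2,v_3)$ | $(0,7),(1,9),(\frac{17}{5},\frac{21}{5}),(4,6)$ | $\frac{21}{5}$ |

Table 2: The maximal regret on each edge

The robust center lies on $(v_2,v_3)$ at distance $\frac{17}{5}$ from $v_2$, and its maximal regret is $\frac{21}{5}$.

## 5 Conclusions

Along an edge, the scenario costs and the maximal regret are all maxima of tents. One breakpoint count and one merging procedure therefore prove the main theorem of [1], and they replace the term $q$ in the factor $\log n+q$ by $\log q$.

We have treated general networks only. The separate bound for trees in [1, Theorem 2] uses convexity and is not reproved here. Since our procedure computes the whole regret function on every edge, a natural question is whether an equally simple method can find its minimum alone without the logarithmic factor.
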